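# Epistemic Confidentiality Policies Capture $\Pi^p_2$ up to Polynomial-Time Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled Query Evaluation (CQE) filters the answers of an ontology according to a confidentiality policy. For policies made of Epistemic Dependencies (EDs), the two standard semantics, GA- and IGA-entailment, are known to be $\Pi^p_2$-complete in data complexity and to lack the indistinguishability property. We investigate what happens for an individual policy. For every nontrivial language $L\in\Pi^p_2$, we construct a policy, over the empty TBox, under which entailment of one ground atom is polynomial-time equivalent to $L$ in both semantics. Under this policy, IGA-entailment satisfies indistinguishability and reduces to $L$ for every Boolean union of conjunctive queries. If $L\in\mathrm{coNP}$, full EDs suffice. Hence, unless $\mathrm{PTIME}=\mathrm{NP}$, IGA-entailment has no complexity dichotomy, and its tractable policies are not recursively enumerable. Under the same assumption, the construction rules out a dichotomy for consistent query answering under full tuple-generating dependencies. We also prove a positive result for GA-entailment over $\text{DL-Lite}_{\mathcal R}$ TBoxes. If it satisfies indistinguishability, then all queries are tractable. If it does not, and the EDs are connected and constant-free, then some query is coNP-hard.

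## 1 Introduction

This paper is about *Controlled Query Evaluation* (CQE) [2], in which a system answers queries over an ontology while withholding what a *policy* declares confidential. We consider Description Logic (DL) ontologies and policies made of *epistemic dependencies* (EDs) [8]. An ED $\forall\vec x\,(\mathrm Kq_b\to\mathrm Kq_h)$ lets the user learn an instance of the query $q_b$ only together with the corresponding instance of $q_h$.

A set of facts that can be disclosed without violating the policy is a *GA censor*. An ontology may have several maximal, or *optimal*, censors. *GA-entailment* returns the answers supported by each of them, and *IGA-entailment* returns those supported by their intersection. One would like two properties to hold. The first is tractability in the size of the data. The second is *indistinguishability*: the answers should be the same as for some ABox that has nothing to hide.

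**Example 1.** A company allows an employee to be identified as the author of a critical report only with her consent:
$$\forall x,y\,\big(\mathrm K(\mathsf{wrote}(x,y)\land\mathsf{Critical}(y))\to\mathrm K\,\mathsf{Consent}(x)\big).$$
With an empty TBox, the ABox $\{\mathsf{wrote}(\mathsf{eve},\mathsf r),\mathsf{Critical}(\mathsf r)\}$ has two optimal censors, each consisting of one fact. Their intersection is empty. GA-entailment confirms the disjunction of the two facts but neither disjunct. No ABox that complies with the policy produces these answers, so indistinguishability fails. ∎

Marconi, Rieti and Rosati [17] proved that, for $\text{DL-Lite}_{\mathcal R}$ and arbitrary EDs, both semantics are $\Pi^p_2$-complete and fail indistinguishability. They also showed that both defects disappear for linear EDs, and proposed the MPV semantics as a substitute in the general case. Further tractable classes were found in [16]. These results concern the worst policy in a class. A designer, however, has one policy, and wants to know whether that policy is tractable and whether this is connected with confidentiality. One might hope for a classification into PTIME, coNP-complete and $\Pi^p_2$-complete cases.

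The same question arises in consistent query answering (CQA) [1]. With an empty TBox, optimal censors are the subset repairs of a database under tuple-generating dependencies (TGDs) and denials, whose worst-case complexity is well understood [5, 7, 18]. Fontaine [11] showed that a CQA dichotomy for common classes of constraints would imply one for constraint satisfaction problems (CSPs). Lutz and Wolter [14] matched classes of CQA problems, under denials and full TGDs, with CSPs and their logical generalizations. Since CSPs do have a dichotomy [3, 20], these results leave a classification possible.

We show that no such classification exists. Our results are the following.

- For every nontrivial $L\in\Pi^p_2$, there is a policy over the empty TBox under which GA- and IGA-entailment of one fact are polynomial-time equivalent to $L$. Under this policy, IGA-entailment satisfies indistinguishability and is no harder than $L$ for *any* Boolean union of conjunctive queries. For $L\in\mathrm{coNP}$, the policy is full (Theorem 1).
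- Consequently, if $\mathrm{PTIME}\ne\mathrm{NP}$, some full policies have intermediate complexity under IGA-entailment, and the tractable ones cannot be enumerated (Corollaries 1 and 2).
- Over $\text{DL-Lite}_{\mathcal R}$, indistinguishability of GA-entailment implies that all queries are tractable (Theorem 2). For connected, constant-free EDs, its failure makes some query coNP-hard (Theorem 3).
- Every nontrivial problem in coNP is polynomial-time equivalent to a CQA problem under full TGDs, for both subset and symmetric-difference repairs. The same holds for $\Pi^p_2$ and weakly acyclic TGDs (Theorem 4).

Excluding a dichotomy by representing every problem of a class goes back to Feder and Vardi [10]. Non-dichotomy results for ontologies with functionality or counting appear in [12, 15]. In our setting, the difficulty is the reduction back to $L$, because an ABox need not encode an input faithfully. By omitting facts, it can fix part of a witness or probe the inside of a computation, and either may be harder than $L$. A similar issue leads to the run fitting problem of [12]. Moreover, EDs have no equality with which to detect malformed encodings. Our policy forces the *entire ABox* to satisfy a set of dependencies, one of which says that if some witness bit can be chosen freely, then all of them can. The free bits then serve as an inequality test.

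Sections 2 and 3 fix notation and recall the CQE framework. Section 4 proves the results on IGA-entailment, and Section 5 those on GA-entailment. Section 6 treats database repairs, and Section 7 concludes.

## 2 Preliminaries

Predicates are unary (concept names) or binary (role names). A *fact* is a ground atom, and an *ABox* is a finite set of facts. We use the standard notions of conjunctive query (CQ), Boolean CQ (BCQ) and Boolean union of CQs (BUCQ), all of which may contain constants. For a TBox $\mathcal T$, we write $\mathsf{cl}_{\mathcal T}(\mathcal A)$ for the set of facts entailed by $\mathcal T\cup\mathcal A$. A *homomorphism* between ABoxes is a map on constants that sends each fact of the first to a fact of the second.

We need the following standard properties of a $\text{DL-Lite}_{\mathcal R}$ TBox $\mathcal T$ [4].

- **(D1)** If $\mathcal T\cup\mathcal A$ is consistent, it has a *canonical model*, in which exactly the entailed BUCQs are true. A union of consistent ABoxes that share no constants is consistent, and its canonical model is the disjoint union of theirs.
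- **(D2)** If $\mathcal T\cup\mathcal A$ is inconsistent, at most two facts of $\mathcal A$ suffice for the inconsistency. If it is consistent and entails a BCQ with $k$ atoms, at most $k$ facts suffice for the entailment.
- **(D3)** Homomorphisms preserve inconsistency with $\mathcal T$. They also preserve entailment of every BCQ whose constants they fix.

A language $L\subseteq\{0,1\}^*$ is *nontrivial* if it is neither empty nor $\{0,1\}^*$. We write $\le_p$ and $\equiv_p$ for polynomial-time many-one reducibility and equivalence. When a reduction to a nontrivial $L$ can compute the answer itself, it outputs a fixed member or non-member of $L$.

We use Ladner's theorem [13]: if $\mathrm{PTIME}\ne\mathrm{NP}$, then some language in coNP is neither in PTIME nor coNP-hard under polynomial-time Turing reductions.

## 3 CQE Framework

The definitions follow [8, 17].

**Definition 1 (Epistemic dependency).** An *ED* is a sentence $\forall\vec x\,(\mathrm Kq_b\to\mathrm Kq_h)$. Its *body* $q_b$ is a CQ with at least one atom and with free variables $\vec x$. Its *head* $q_h$ is $\bot$ or a CQ whose free variables are among $\vec x$. The ED is *full* if its head has no existential variables. A *policy* is a finite set of EDs, and it is full if all its EDs are.

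A theory *satisfies* an ED if, for every substitution $\sigma$ of constants for $\vec x$, it entails $\sigma(q_h)$ whenever it entails $\sigma(q_b)$. Given $\mathcal T$ and a policy $\mathcal P$, an ABox $\mathcal C$ is *compliant* if $\mathcal T\cup\mathcal C$ is consistent and satisfies every ED of $\mathcal P$. A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal P,\mathcal A\rangle$ with $\mathcal T\cup\mathcal A$ consistent.

**Definition 2 (Censors and entailment).** A *(GA) censor* of $\mathcal E$ is a compliant subset of $\mathsf{cl}_{\mathcal T}(\mathcal A)$. It is *optimal* if it is maximal under inclusion. The intersection of all optimal censors is denoted by $\mathcal C_{\mathsf{IGA}}$. A BUCQ $q$ is *GA-entailed* if $\mathcal T\cup\mathcal C\models q$ for every optimal censor $\mathcal C$, and *IGA-entailed* if $\mathcal T\cup\mathcal C_{\mathsf{IGA}}\models q$.

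Optimal censors are closed under $\mathsf{cl}_{\mathcal T}$, so the two semantics agree on facts. If $\mathcal A$ is compliant, its only optimal censor is $\mathsf{cl}_{\mathcal T}(\mathcal A)$, and both semantics reduce to ordinary entailment.

For fixed $\mathcal T$, $\mathcal P$ and $q$, the problem $\text{GA-Ent}[\mathcal T,\mathcal P,q]$ takes an ABox consistent with $\mathcal T$ and asks whether $q$ is GA-entailed. The problem $\text{IGA-Ent}[\mathcal T,\mathcal P,q]$ is defined likewise. A semantics is *tractable for* $(\mathcal T,\mathcal P)$ if its problem is in PTIME for every BUCQ $q$.

**Definition 3 (Indistinguishability).** A semantics satisfies *indistinguishability for* $(\mathcal T,\mathcal P)$ if, for every instance $\langle\mathcal T,\mathcal P,\mathcal A\rangle$, there is a compliant ABox $\mathcal A'$ such that $\langle\mathcal T,\mathcal P,\mathcal A\rangle$ and $\langle\mathcal T,\mathcal P,\mathcal A'\rangle$ entail the same BUCQs under that semantics.

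We say that a censor $\mathcal D$ *blocks* a fact $\alpha$ if no censor contains $\mathcal D\cup\{\alpha\}$.

**Proposition 1.** *A fact belongs to $\mathcal C_{\mathsf{IGA}}$ iff no censor blocks it.*

*Proof.* An optimal censor that omits $\alpha$ blocks it. Conversely, if $\mathcal D$ blocks $\alpha$, then every optimal censor containing $\mathcal D$ omits $\alpha$. ∎

## 4 IGA-Entailment

Throughout this section, $\mathcal T=\emptyset$. An ABox then satisfies an ED iff, viewed as a database, it satisfies the implication obtained by erasing $\mathrm K$. We therefore omit $\mathrm K$ and the universal quantifiers, and write $\mathcal C\models\Sigma$ when $\mathcal C$ satisfies a set $\Sigma$ of EDs.

A *flag* is a fact $F(\mathsf o)$, where $\mathsf o$ is a fixed constant and the concept name $F$ occurs in EDs only in this atom. We write it simply as $F$.

We first represent each language by an auxiliary problem, and then represent that problem by a policy.

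### 4.1 Extension Problems

**Definition 4 (Scheme).** A *scheme* is a finite set $\Sigma$ of EDs without $\bot$, built from a flag $\mathsf{Err}$ and finitely many predicates, each declared either *base* or *auxiliary*, such that:

- **(S1)** $\mathsf{Err}$ occurs in no body;
- **(S2)** $\Sigma$ contains $X_0(x)\land X_1(x)\to\mathsf{Err}$, for two designated base predicates $X_0,X_1$;
- **(S3)** every ABox that satisfies $\Sigma$ and contains an auxiliary fact also contains a base fact.

**Definition 5 (Extension problem).** Let $\mathcal B$ be an ABox consisting of base facts, auxiliary facts and possibly $\mathsf{Err}$. A *challenge* is a set $\mathcal D$ of base facts of $\mathcal B$ that contains no pair $X_0(c),X_1(c)$. A *response* to $\mathcal D$ is a set $\mathcal C$ with
$$\mathcal D\subseteq\mathcal C\subseteq\mathcal B\setminus\{\mathsf{Err}\}\qquad\text{and}\qquad\mathcal C\models\Sigma.$$
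The problem $\mathrm{Ext}(\Sigma)$ consists of all $\mathcal B$ such that $\mathcal B\models\Sigma$ and every challenge has a response.

**Lemma 1.** *For every nontrivial $L\in\Pi^p_2$ there is a scheme $\Sigma$ with $\mathrm{Ext}(\Sigma)\equiv_pL$, in which at most one ED is not full. If $L\in\mathrm{coNP}$, then $\Sigma$ can be chosen full.*

*Proof.* Fix a polynomial $p$ and a polynomial-time predicate $V$ such that
$$w\in L\iff\forall s\in\{0,1\}^{p(|w|)}\ \exists t\in\{0,1\}^{p(|w|)}\ V(w,s,t).$$

*The machine.* Let $\Gamma=\{0,1,\#\}$. We use a deterministic one-tape machine $M$ with cells $0,1,2,\dots$, where cell $j$ initially holds a triple $(u_j,s_j,t_j)\in\Gamma\times\{0,1\}^2$. Starting on cell $0$, the machine looks for the first $\#$ on the first track, and runs forever if there is none. Otherwise, let $w$ be the word before that symbol, and let $n=|w|$. The machine evaluates $V(w,s_0\cdots s_{p(n)-1},t_0\cdots t_{p(n)-1})$ and halts on cell $0$, rejecting iff the value is false.

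By the usual oblivious simulation, in which the workspace and the number of sweeps over it depend only on $n$, we may assume that $M$ halts after exactly $\theta(n)$ steps. Here $\theta(n)\ge\max(n,p(n))$ is polynomially bounded, and can be computed by running $M$. We regard a halting configuration as repeating forever.

Let $Q$ be the finite set of cell contents, where a content includes the state if the head is on the cell. As in the standard tableau construction, the run is described by four functions. The functions $\iota_0$ and $\iota$ send a triple to the initial content of cell $0$ and of any other cell, respectively. The function $\delta_0:Q^2\to Q$ gives the next content of cell $0$ from cells $0,1$. The function $\delta:Q^3\to Q$ gives the next content of cell $i>0$ from cells $i-1,i,i+1$.

*The scheme.* The base predicates are $\mathsf{First}$, $\mathsf{Next}$, $\mathsf{Dom}$, $X_0$, $X_1$ and $U_a$ for $a\in\Gamma$. The auxiliary predicates are $\mathsf{Pos}$, $\mathsf{Lt}$, $Y$ and $T_e$ for $e\in Q$. Intuitively, $U$, $X$ and $Y$ describe the three tracks, and $T_e(z,x)$ says that cell $x$ has content $e$ at time $z$.

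The first group of EDs defines the positions and their order. Its last ED, included for every auxiliary predicate $R$, ensures (S3).
$$
\begin{aligned}
\mathsf{First}(x)&\to\mathsf{Pos}(x)\\
\mathsf{Pos}(x)\land\mathsf{Next}(x,y)&\to\mathsf{Pos}(y)\land\mathsf{Lt}(x,y)\\
\mathsf{Lt}(x,y)\land\mathsf{Next}(y,z)&\to\mathsf{Lt}(x,z)\\
R(\vec x)&\to\mathsf{Dom}(x_1)
\end{aligned}\tag{1}
$$
The only ED that is not full is
$$\mathsf{Pos}(x)\to\exists v\,Y(x,v).\tag{2}$$
The third group simulates $M$. Here $a\in\Gamma$, $b,d\in\{0,1\}$ and $e,f,g\in Q$, and $0,1$ are also used as constants.
$$
\begin{aligned}
\mathsf{First}(z)\land U_a(z)\land X_b(z)\land Y(z,d)&\to T_{\iota_0(a,b,d)}(z,z)\\
\mathsf{First}(z)\land\mathsf{Lt}(z,x)\land U_a(x)\land X_b(x)\land Y(x,d)&\to T_{\iota(a,b,d)}(z,x)\\
\mathsf{Next}(z,z')\land\mathsf{First}(x)\land\mathsf{Next}(x,y)\land T_e(z,x)\land T_f(z,y)&\to T_{\delta_0(e,f)}(z',x)\\
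\mathsf{Next}(z,z')\land\mathsf{Next}(x',x)\land\mathsf{Next}(x,y)\qquad\qquad&\\
{}\land T_e(z,x')\land T_f(z,x)\land T_g(z,y)&\to T_{\delta(e,f,g)}(z',x)\\
\mathsf{First}(x)\land T_e(z,x)&\to\mathsf{Err}\quad(e\text{ rejecting})
\end{aligned}\tag{3}
$$
The fourth group detects malformed encodings.
$$
\begin{aligned}
X_0(x)\land X_1(x)&\to\mathsf{Err}\\
\mathsf{Lt}(x,x)&\to\mathsf{Err}\\
\mathsf{Pos}(x)\land U_a(x)\land U_{a'}(x)&\to\mathsf{Err}\quad(a\ne a')\\
\mathsf{First}(x)\land\mathsf{First}(y)\land X_0(x)\land X_1(y)&\to\mathsf{Err}\\
\mathsf{Pos}(z)\land\mathsf{Next}(z,x)\land\mathsf{Next}(z,y)\land X_0(x)\land X_1(y)&\to\mathsf{Err}
\end{aligned}\tag{4}
$$
The last group says that one free bit makes all bits free.
$$
\begin{aligned}
X_0(x)\land X_1(x)\land\mathsf{Pos}(y)&\to X_0(y)\land X_1(y)\land Y(y,0)\land Y(y,1)\\
Y(x,0)\land Y(x,1)\land\mathsf{Pos}(y)&\to X_0(y)\land X_1(y)\land Y(y,0)\land Y(y,1)
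\end{aligned}\tag{5}
$$

*Reduction of $\mathrm{Ext}(\Sigma)$ to $L$.* If $\mathcal B\not\models\Sigma$, the answer is no, so assume $\mathcal B\models\Sigma$. A *position* is a constant reachable in $\mathcal B$ by zero or more $\mathsf{Next}$-steps from a constant in $\mathsf{First}$. By (1), $\mathsf{Pos}(c)\in\mathcal B$ for every position $c$.

It suffices to consider maximal challenges. Such a challenge keeps exactly one fact of each pair $X_0(c),X_1(c)\in\mathcal B$, and keeps all other base facts. A *selection* $\mathcal S$ consists of one fact $Y(c,v)\in\mathcal B$ for each position $c$. Selections exist by (2).

For a maximal challenge $\mathcal D$, let $[\mathcal D,\mathcal S]$ be the closure of $\mathcal D\cup\mathcal S$ under the full EDs of $\Sigma$. This set is contained in $\mathcal B$, because $\mathcal B\models\Sigma$. It satisfies (2), because its $\mathsf{Pos}$-facts are exactly those of the positions. Conversely, every response to $\mathcal D$ contains some selection $\mathcal S$, and hence contains $[\mathcal D,\mathcal S]$. Therefore
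$$\mathcal D\text{ has a response}\iff\mathsf{Err}\notin[\mathcal D,\mathcal S]\text{ for some selection }\mathcal S.\tag{6}$$

Call a position $c$ *void* if $Y(c,v)\in\mathcal B$ for some $v\notin\{0,1\}$. Such a fact can only be used to derive $\mathsf{Dom}(c)$, and $\mathsf{Dom}$ occurs in no body. So in (6) we may restrict attention to selections that use one fixed fact of this kind at each void position. We do so from now on, and distinguish two cases.

**Case 1:** $\mathcal B$ contains no pair $X_0(c),X_1(c)$ and no pair $Y(c,0),Y(c,1)$. Then there is only one maximal challenge and only one selection to consider, and (6) gives the answer in polynomial time.

**Case 2:** $\mathcal B$ contains such a pair. By (5), it contains $X_0(c),X_1(c),Y(c,0),Y(c,1)$ for every position $c$.

Suppose that two distinct constants $c,c'$ are both in $\mathsf{First}$, or are both successors of one position. Some maximal challenge contains $X_0(c)$ and $X_1(c')$, and by (4) it has no response. If a position lies on a $\mathsf{Next}$-cycle or carries two letters, then by (4) no maximal challenge has a response. In all these situations the answer is no.

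Otherwise, the positions form a simple path $c_0,\dots,c_{N-1}$, possibly empty. No ED of (5) is ever applied in the computation of $[\mathcal D,\mathcal S]$. Indeed, $\mathcal D\cup\mathcal S$ contains none of the pairs in their bodies, and no other full ED derives $X$- or $Y$-facts. It follows that no ED of (4) is applied either.

Call an index $j$ *readable* if $j<N$ and $c_j$ carries a letter and is not void. Given $\mathcal D$ and $\mathcal S$, define a tape as follows. If $j$ is readable, cell $j$ holds the letter of $c_j$ and the two bits that $\mathcal D$ and $\mathcal S$ assign to $c_j$. Every other cell holds $(0,0,0)$.

Both arguments of every derived $T$-fact are positions. By induction on $k$, the fact $T_e(c_k,c_i)$ is in $[\mathcal D,\mathcal S]$ iff

- all indices $j$ with $\max(0,i-k)\le j\le i+k$ are readable, and
- $e$ is the content of cell $i$ after $k$ steps of $M$ on this tape.

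The first two EDs of (3) give the case $k=0$. The next two give the induction step for $i=0$ and $i>0$, respectively, since the interval of a cell at time $k+1$ is the union of the intervals of the cells on which it depends at time $k$.

Let $m$ be the least index that is not readable, and let $u$ be the word on $c_0,\dots,c_{m-1}$. Neither depends on $\mathcal D$ or $\mathcal S$. By the last ED of (3), $\mathsf{Err}\in[\mathcal D,\mathcal S]$ iff $M$ rejects in fewer than $m$ steps.

Suppose that $u$ has no prefix $w\#$ with $w\in\{0,1\}^*$ and $\theta(|w|)<m$. Since $\theta(n)\ge n$, the machine cannot halt in fewer than $m$ steps, so the answer is yes.

Suppose instead that $u$ has such a prefix. Then $p(|w|)<m$, so the maximal challenges yield all $s\in\{0,1\}^{p(|w|)}$ and the selections yield all $t\in\{0,1\}^{p(|w|)}$. Moreover, $\mathsf{Err}\in[\mathcal D,\mathcal S]$ iff $V(w,s,t)$ is false. By (6), $\mathcal B\in\mathrm{Ext}(\Sigma)$ iff $w\in L$, and the reduction outputs $w$. All the tests above take polynomial time.

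*Reduction of $L$ to $\mathrm{Ext}(\Sigma)$.* Given $w$, take a $\mathsf{Next}$-path with $\theta(|w|)+1$ elements, put its first element in $\mathsf{First}$, and label it with the word $w\#\cdots\#$. Add $X_0(c),X_1(c),Y(c,0),Y(c,1)$ for each element $c$. Let $\mathcal B$ be the closure of these facts under the full EDs. Then $\mathcal B\models\Sigma$, no position is void, and the last situation of Case 2 applies. Hence $\mathcal B\in\mathrm{Ext}(\Sigma)$ iff $w\in L$.

Finally, if $L\in\mathrm{coNP}$, choose $V$ independent of $t$. Delete (2) and the second ED of (5), keep only $d=0$ in (3), and remove the predicate $Y$ together with its remaining atoms and its ED in (1). The same proof applies, with the empty selection, no void positions and all bits $t_j$ equal to $0$. ∎

### 4.2 From Schemes to Policies

Let $\Sigma$ be a scheme. We take two copies $R^1,R^2$ of each base or auxiliary predicate $R$, and two new flags $\mathsf{Goal}$ and $\mathsf{Run}$. A superscript $i$ on a formula or a set of facts replaces each $R$ by $R^i$ and leaves $\mathsf{Err}$ unchanged.

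The policy $\mathcal P_\Sigma$ consists of the following EDs. Here $i\in\{1,2\}$, the predicates $R,S$ are base or auxiliary, and the variables in $\vec x,\vec y$ are all distinct.

- **(P1)** $\mathsf{Goal}\land R^i(\vec x)\to R^{3-i}(\vec x)$
- **(P2)** $\mathsf{Goal}\land q_b^1\to q_h^1$, for each ED $q_b\to q_h$ of $\Sigma$
- **(P3)** $R^1(\vec x)\land S^2(\vec y)\to\mathsf{Goal}$
- **(P4)** $\mathsf{Run}\land R^i(\vec x)\to\mathsf{Goal}$, for auxiliary $R$
- **(P5)** $\mathsf{Run}\land X_0^i(x)\land X_1^i(x)\to\bot$
- **(P6)** $\mathsf{Run}\land\mathsf{Err}\land R^i(\vec x)\to\bot$

Facts over the predicates $R^i$ are called *data facts*. A fact that is neither a data fact nor one of the three flags matches no atom of $\mathcal P_\Sigma$. It belongs to every optimal censor and has no effect on other facts, so we disregard such facts.

For a set $\mathcal C$, let $\mathcal C_i=\{R(\vec c)\mid R^i(\vec c)\in\mathcal C\}$. Fix an ABox $\mathcal A$, and put
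$$\Lambda_i=(\mathcal A_i)^i,\qquad\mathcal K=\mathcal A_1\cap\mathcal A_2,\qquad\mathcal B=\mathcal K\cup(\mathcal A\cap\{\mathsf{Err}\}).$$
We call $\Lambda_1$ and $\Lambda_2$ the *layers* of $\mathcal A$. A censor is *active* if it contains $\mathsf{Goal}$, and *passive* otherwise.

**Proposition 2.** *Let $\mathcal C\subseteq\mathcal A$.*

1. *If $\mathsf{Goal}\notin\mathcal C$, then $\mathcal C$ is a censor iff it contains no instance of a body of (P3)–(P6).*
2. *If $\mathsf{Goal}\in\mathcal C$, then $\mathcal C$ is a censor iff $\mathcal C_1=\mathcal C_2$, $\mathcal C_1\cup(\mathcal C\cap\{\mathsf{Err}\})\models\Sigma$, and $\mathcal C$ does not contain $\mathsf{Run}$, $\mathsf{Err}$ and a data fact together.*

*Proof.* Without $\mathsf{Goal}$, (P1) and (P2) hold vacuously and the heads of the other EDs are false. With $\mathsf{Goal}$, the three conditions express (P1), (P2) and (P6). The EDs (P3) and (P4) then hold trivially, and (P5) follows from the three conditions and (S2). ∎

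In particular, subsets of passive censors are censors. By (S1), so is every set of flags of $\mathcal A$.

**Lemma 2.** *$\mathsf{Goal}\in\mathcal C_{\mathsf{IGA}}$ iff both of the following hold:*

- *(a) $\mathsf{Goal}\in\mathcal A$, $\mathcal A_1=\mathcal A_2$ and $\mathcal B\models\Sigma$;*
- *(b) $\mathsf{Run}\notin\mathcal A$ or $\mathcal B\in\mathrm{Ext}(\Sigma)$.*

*Proof.* By Proposition 1, $\mathsf{Goal}\in\mathcal C_{\mathsf{IGA}}$ iff every passive censor is contained in an active one.

($\Rightarrow$) For each $i$, the set $\Lambda_i\cup(\mathcal A\cap\{\mathsf{Err}\})$ is a passive censor. Let $\mathcal C$ be an active censor containing it. Then $\mathcal A_i\subseteq\mathcal C_1=\mathcal C_2\subseteq\mathcal K$, so all these sets are equal. Hence $\mathcal B=\mathcal C_1\cup(\mathcal C\cap\{\mathsf{Err}\})$ satisfies $\Sigma$, and (a) holds.

Now let $\mathsf{Run}\in\mathcal A$, and let $\mathcal D$ be a challenge in $\mathcal B$. The empty challenge is its own response, so assume $\mathcal D\ne\emptyset$. The set $\mathcal D^1\cup\{\mathsf{Run}\}$ is a passive censor. An active censor $\mathcal C$ containing it omits $\mathsf{Err}$, so $\mathcal C_1$ is a response to $\mathcal D$. This gives (b).

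($\Leftarrow$) By (a), $\mathcal A\setminus\{\mathsf{Run}\}$ is an active censor. It contains every passive censor without $\mathsf{Run}$. A passive censor without data facts remains a censor when $\mathsf{Goal}$ is added.

By (P3)–(P6), every other passive censor has the form $\mathcal D^i\cup\{\mathsf{Run}\}$ for a challenge $\mathcal D$. By (b), $\mathcal D$ has a response $\mathcal C$. Then $\mathcal C^1\cup\mathcal C^2\cup\{\mathsf{Goal},\mathsf{Run}\}$ is an active censor containing the given one. ∎

Next we show that no other fact is hard to decide. This is the purpose of the two layers and of (P6).

**Lemma 3.** *The set $\mathcal C_{\mathsf{IGA}}\setminus\{\mathsf{Goal}\}$ can be computed in polynomial time.*

*Proof.* We decide which facts $\alpha\in\mathcal A\setminus\{\mathsf{Goal}\}$ are blocked.

**Case 1:** $\mathsf{Run},\mathsf{Err}\in\mathcal A$. If $\mathcal A$ has no data facts, it is a censor and none of its facts is blocked. Otherwise, $\{\mathsf{Run},\mathsf{Err}\}$ blocks every data fact $\beta$, and $\{\mathsf{Err},\beta\}$ blocks $\mathsf{Run}$.

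If some data fact $\beta\in\mathcal A$ is a copy of a base fact, then $\{\mathsf{Run},\beta\}$ is a censor that blocks $\mathsf{Err}$. If there is none, then by (P4), Proposition 2 and (S3), no censor contains both $\mathsf{Run}$ and a data fact. Since $\mathsf{Err}$ occurs in no body except that of (P6), it can then be added to every censor and is not blocked.

**Case 2:** $\{\mathsf{Run},\mathsf{Err}\}\not\subseteq\mathcal A$, and either $\mathsf{Goal}\notin\mathcal A$ or $\mathcal B\models\Sigma$. If $\mathsf{Goal}\notin\mathcal A$, there are no active censors. Otherwise, there is a greatest active censor $\mathcal C^*$, consisting of $\mathcal K^1\cup\mathcal K^2$ and the flags of $\mathcal A$. In that situation, some active censor blocks $\alpha$ iff $\alpha\notin\mathcal C^*$.

A passive censor $\mathcal D$ blocks $\alpha$ iff $\mathcal D\cup\{\alpha\}$ contains an instance of a body of (P3)–(P6) and, when $\mathcal C^*$ exists, also contains a fact outside $\mathcal C^*$. At most four facts witness these conditions. Subsets of passive censors are censors, so it suffices to try all $\mathcal D$ with at most four facts.

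**Case 3:** $\{\mathsf{Run},\mathsf{Err}\}\not\subseteq\mathcal A$, $\mathsf{Goal}\in\mathcal A$ and $\mathcal B\not\models\Sigma$. Then $\mathcal K\ne\emptyset$ by (S1). No active censor $\mathcal C$ contains a whole layer, since this would give $\mathcal C_1=\mathcal K$ and hence, by (S1), $\mathcal B\models\Sigma$. Both layers are nonempty passive censors. By (P3), each of them therefore blocks every fact of the other.

If $\mathsf{Err}\in\mathcal A$, then $\mathsf{Run}\notin\mathcal A$, so $\mathsf{Err}$ can be added to every censor.

If $\mathsf{Run}\in\mathcal A$, then $\mathsf{Err}\notin\mathcal A$, so $\mathsf{Run}$ can be added to every active censor. If both sets $\Lambda_i\cup\{\mathsf{Run}\}$ are censors, then every passive censor is contained in one of them, and $\mathsf{Run}$ is not blocked. If one of these sets is not a censor, then it is contained in no passive censor and in no active one, so the corresponding layer blocks $\mathsf{Run}$. ∎

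**Lemma 4.** *$\mathcal C_{\mathsf{IGA}}$ is a censor.*

*Proof.* If $\mathsf{Goal}\notin\mathcal C_{\mathsf{IGA}}$, then $\mathcal C_{\mathsf{IGA}}$ is a subset of a passive censor. Otherwise, condition (a) of Lemma 2 holds. If $\{\mathsf{Run},\mathsf{Err}\}\not\subseteq\mathcal A$, it follows that $\mathcal A$ is a censor and equals $\mathcal C_{\mathsf{IGA}}$. If both flags are in $\mathcal A$, then $\mathcal C_{\mathsf{IGA}}$ is a set of flags, by Case 1 of Lemma 3. ∎

### 4.3 The Complexity of Individual Policies

We can now prove the main result.

**Theorem 1.** *For every nontrivial $L\in\Pi^p_2$ there are a policy $\mathcal P_L$ and a fact $\mathsf{Goal}$ such that:*

1. *$\text{IGA-Ent}[\emptyset,\mathcal P_L,\mathsf{Goal}]=\text{GA-Ent}[\emptyset,\mathcal P_L,\mathsf{Goal}]\equiv_pL$;*
2. *$\text{IGA-Ent}[\emptyset,\mathcal P_L,q]\le_pL$ for every BUCQ $q$;*
3. *IGA-entailment satisfies indistinguishability for $(\emptyset,\mathcal P_L)$.*

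*At most one ED of $\mathcal P_L$ is not full. If $L\in\mathrm{coNP}$, then $\mathcal P_L$ can be chosen full.*

*Proof.* Let $\mathcal P_L=\mathcal P_\Sigma$, where $\Sigma$ is the scheme of Lemma 1.

(1) Condition (a) of Lemma 2 can be tested in polynomial time, so entailment of $\mathsf{Goal}$ reduces to $\mathrm{Ext}(\Sigma)$. By the same lemma, $\mathcal B\mapsto\mathcal B^1\cup\mathcal B^2\cup\{\mathsf{Goal},\mathsf{Run}\}$ is a reduction in the other direction.

(2) Compute $\mathcal W=\mathcal C_{\mathsf{IGA}}\setminus\{\mathsf{Goal}\}$ by Lemma 3. If $\mathcal W\models q$, the answer is yes. If $\mathcal W\cup\{\mathsf{Goal}\}\not\models q$, it is no. Otherwise, $q$ is IGA-entailed iff $\mathsf{Goal}$ is, and (1) applies.

(3) By Lemma 4, we can take $\mathcal A'=\mathcal C_{\mathsf{IGA}}$ in Definition 3. ∎

Thus there are policies whose hardest IGA-entailment problem is NP-complete, is $\Delta^p_2$-complete, or is equivalent to graph isomorphism. Indistinguishability excludes none of these possibilities. Combining Theorem 1 with Ladner's theorem gives the following.

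**Corollary 1.** *If $\mathrm{PTIME}\ne\mathrm{NP}$, there is a full policy $\mathcal P$ such that IGA-entailment is not tractable for $(\emptyset,\mathcal P)$, although $\text{IGA-Ent}[\emptyset,\mathcal P,q]$ is coNP-hard for no BUCQ $q$.*

Moreover, no effective list of sufficient conditions can cover all tractable policies.

**Corollary 2.** *If $\mathrm{PTIME}\ne\mathrm{NP}$, the set of full policies $\mathcal P$ such that IGA-entailment is tractable for $(\emptyset,\mathcal P)$ is not recursively enumerable, and neither is its complement.*

*Proof.* The policy $\mathcal P_L$ can be computed from $p$ and a polynomially clocked machine for $V$. Fix a coNP-complete language $L_0$ and a word $w_0\in L_0$. For a Turing machine $Z$, let $H_Z$ be the set of words $w$ such that $Z$ halts on the empty input within $|w|$ steps. Put
$$L_Z=\{w_0\}\cup(L_0\cap H_Z),\qquad L'_Z=\{w_0\}\cup(L_0\setminus H_Z).$$
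Both are nontrivial languages in coNP, with verifiers computable from $Z$. If $Z$ does not halt, then $L_Z$ is finite and $L'_Z=L_0$. If $Z$ halts, then $L_Z$ differs from $L_0$ in finitely many words and $L'_Z$ is finite.

By Theorem 1, $Z$ does not halt iff $\mathcal P_{L_Z}$ is tractable, and also iff $\mathcal P_{L'_Z}$ is not tractable. So non-halting reduces both to the set and to its complement. ∎

## 5 GA-Entailment

Theorem 1 controls GA-entailment for a single query. When all queries are taken into account, GA-entailment behaves differently from IGA-entailment. In this section, $\mathcal T$ is a $\text{DL-Lite}_{\mathcal R}$ TBox.

### 5.1 Arbitrary Policies

The first step generalizes Example 1 and the similar counterexample in [8].

**Proposition 3.** *GA-entailment satisfies indistinguishability for $(\mathcal T,\mathcal P)$ iff every instance $\langle\mathcal T,\mathcal P,\mathcal A\rangle$ has exactly one optimal censor.*

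*Proof.* If the optimal censor is unique, it can serve as $\mathcal A'$ in Definition 3.

Suppose instead that the optimal censors of some instance are $\mathcal C_1,\dots,\mathcal C_m$ with $m\ge2$. They are nonempty, closed under $\mathsf{cl}_{\mathcal T}$, and pairwise incomparable. Hence the BUCQ $\bigvee_i\bigwedge\mathcal C_i$ is GA-entailed, but none of its disjuncts is. By (D1), no compliant ABox gives these answers. ∎

Uniqueness makes the compliant ABoxes closed under consistent unions. For TGDs, closure under unions is known to be tied to linearity [6, 19]. We adapt that idea to obtain a deletion procedure like the ones for linear dependencies in [5, 17].

**Theorem 2.** *Let $\mathcal T$ be a $\text{DL-Lite}_{\mathcal R}$ TBox and $\mathcal P$ any policy. If GA-entailment satisfies indistinguishability for $(\mathcal T,\mathcal P)$, then it is tractable for $(\mathcal T,\mathcal P)$.*

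*Proof.* Facts whose predicates occur in neither $\mathcal T$ nor $\mathcal P$ have no effect on compliance, so we disregard them.

Let $\mathcal M$ be a union of finitely many compliant ABoxes, and suppose that it is consistent with $\mathcal T$. By Proposition 3, it has one optimal censor. This censor contains each of the ABoxes, so it equals $\mathsf{cl}_{\mathcal T}(\mathcal M)$. Hence $\mathcal M$ is compliant.

Let $k\ge2$ bound the number of atoms in the heads of $\mathcal P$. Call a fact $\beta\in\mathcal C$ *supported in* $\mathcal C$ if there is a compliant ABox $\mathcal M\ni\beta$ with the following property: each subset of $\mathcal M$ with at most $k$ facts has a homomorphism into $\mathcal C$ that fixes the constants of $\beta$ and of $\mathcal P$. We call the other constants of $\mathcal M$ *private*.

**Claim.** *A set $\mathcal C\subseteq\mathsf{cl}_{\mathcal T}(\mathcal A)$ is a censor iff all its facts are supported in $\mathcal C$.*

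If $\mathcal C$ is a censor, take $\mathcal M=\mathcal C$. Conversely, assume that all facts of $\mathcal C$ are supported. Suppose that facts $\beta_1,\dots,\beta_r\in\mathcal C$, together with $\mathcal T$, entail an instance $\sigma(q_b)$ of the body of an ED. Choose an ABox $\mathcal M_j$ witnessing the support of each $\beta_j$. Rename the private constants of each $\mathcal M_j$ to fresh ones, different for different $j$, and let $\mathcal M=\bigcup_j\mathcal M_j$.

Let $\mathcal I\subseteq\mathcal M$ have at most $k$ facts. The homomorphisms of the sets $\mathcal I\cap\mathcal M_j$ into $\mathcal C$ fix all constants that these sets share. They therefore combine into a homomorphism of $\mathcal I$ into $\mathcal C$ that moves only private constants.

Since $\mathcal T\cup\mathcal C$ is consistent, (D2) and (D3) imply that $\mathcal T\cup\mathcal M$ is consistent. So $\mathcal M$ is compliant. It contains $\beta_1,\dots,\beta_r$, and hence $\mathcal T\cup\mathcal M\models\sigma(q_h)$. In particular, the head is not $\bot$. Applying (D2) and (D3) again gives $\mathcal T\cup\mathcal C\models\sigma(q_h)$. This proves the claim.

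Up to renaming constants outside $\mathcal P$, there are finitely many facts $\beta$. For each of them, there are finitely many sets of at most $k$ facts, up to renaming private constants. Thus only finitely many families of such sets arise from compliant ABoxes $\mathcal M\ni\beta$. These families depend only on $\mathcal T$ and $\mathcal P$, and can be built into the algorithm. Support can then be tested in polynomial time.

Start from $\mathsf{cl}_{\mathcal T}(\mathcal A)$ and delete unsupported facts until none remains. Support is preserved when $\mathcal C$ grows, so by the claim no fact of any censor is ever deleted. By the claim again, the final set is a censor. It is therefore the optimal one, and the query can be evaluated on it in polynomial time [4]. ∎

The proof shows that a polynomial-time algorithm exists for each such pair $(\mathcal T,\mathcal P)$. It does not give a procedure for constructing the algorithm from the pair.

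### 5.2 Local Policies

**Definition 6 (Local policy).** An ED is *connected* if the atoms of its body are connected through shared variables, and its head is either $\bot$ or has a universally quantified variable in each connected component. A policy is *local* if its EDs are connected and contain no constants.

The policy of Example 1 is local. Ten of the eleven EDs used in the experiments of [17] also meet these conditions. For local policies, Theorem 2 has a converse. The proof turns one unresolved disjunction into coNP-hardness, as is done for non-materializable TBoxes in [15].

**Theorem 3.** *Let $\mathcal T$ be a $\text{DL-Lite}_{\mathcal R}$ TBox and $\mathcal P$ a local policy. If GA-entailment does not satisfy indistinguishability for $(\mathcal T,\mathcal P)$, then $\text{GA-Ent}[\mathcal T,\mathcal P,q]$ is coNP-hard for some BUCQ $q$.*

*Proof.* Consider consistent ABoxes that share no constants. By (D1) and locality, a match of a body in the canonical model of their union lies within one part. The corresponding head holds in the union iff it holds in that part. Hence the union is compliant iff each part is, and its optimal censors are obtained by choosing one optimal censor in each part.

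By Proposition 3, some ABox $\mathcal A_0$ has optimal censors $\mathcal C_1,\dots,\mathcal C_m$ with $m\ge2$. Let $a_1,\dots,a_r$ be its constants. Choose role names $O_1,\dots,O_r$ and $P_\ell,N_\ell$ for $\ell=1,2,3$ that occur in neither $\mathcal T$ nor $\mathcal P$.

Given a CNF formula $\varphi$ with three literals per clause, build an ABox as follows. For each variable $v$, take a fresh copy of $\mathcal A_0$ on constants $a_1^v,\dots,a_r^v$, and add the facts $O_j(v,a_j^v)$. For each clause $c$, add $P_\ell(c,v)$ if its $\ell$-th literal is $v$, and $N_\ell(c,v)$ if it is $\neg v$.

The facts over the new roles belong to every optimal censor. So the optimal censors correspond to the functions $f$ from the variables to $\{1,\dots,m\}$. We read $v$ as true iff $f(v)=1$. Every truth assignment arises in this way.

Let $\mathcal C_i(\vec y)$ be the conjunction of the facts of $\mathcal C_i$, with each $a_j$ replaced by a variable $y_j$, and put
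$$\chi_i(x)=\exists\vec y\,\Big(\mathcal C_i(\vec y)\land\bigwedge_{j=1}^rO_j(x,y_j)\Big).$$
In the canonical model of the censor given by $f$, the query $\chi_i(v)$ holds iff $\mathcal C_i\subseteq\mathcal C_{f(v)}$, that is, iff $f(v)=i$. Let $q$ be a BUCQ equivalent to
$$\exists z\bigwedge_{\ell=1}^3\exists x\,\Big(\big(N_\ell(z,x)\land\chi_1(x)\big)\lor\bigvee_{i=2}^m\big(P_\ell(z,x)\land\chi_i(x)\big)\Big).$$
This query does not depend on $\varphi$. It is entailed by $\mathcal T$ and an optimal censor iff the corresponding assignment falsifies a clause. Hence $q$ is GA-entailed iff $\varphi$ is unsatisfiable. ∎

**Corollary 3.** *Assume $\mathrm{PTIME}\ne\mathrm{NP}$. For a $\text{DL-Lite}_{\mathcal R}$ TBox and a local policy, GA-entailment is tractable iff it satisfies indistinguishability.*

Locality cannot be dropped. With an empty TBox, the policy $\{\mathrm K(A(\mathsf o)\land B(\mathsf o))\to\mathrm K\bot\}$ gives at most two optimal censors, which are easy to compute. GA-entailment is then tractable but fails indistinguishability.

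## 6 Database Repairs

Let $\Delta$ be a finite set of TGDs and $\mathcal A$ a database. A *subset repair* of $\mathcal A$ is a maximal subset that satisfies $\Delta$. A *symmetric-difference repair* is a database satisfying $\Delta$ whose symmetric difference with $\mathcal A$ is minimal under inclusion [1]. For either notion, the CQA problem for $\Delta$ and a Boolean query asks whether the query is true in every repair.

**Theorem 4.** *The following statements hold for both notions of repair.*

1. *Every nontrivial $L\in\Pi^p_2$ is $\equiv_p$-equivalent to the CQA problem for a ground atom and a weakly acyclic set of TGDs, with constants, over unary and binary relations. If $L\in\mathrm{coNP}$, the TGDs can be chosen full.*
2. *Every nontrivial $L\in\mathrm{coNP}$ is equivalent, under polynomial-time Turing reductions, to the CQA problem for the query $\exists z\,\mathsf{Goal}(z)$ and a constant-free set of full TGDs over relations of arity at most three.*

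*Proof.* (1) Obtain $\Delta$ from $\mathcal P_L$ by replacing $\bot$ with a new flag $\mathsf{Bot}$. The only existential variable occupies the second position of $Y^1$. Values in the second positions of $Y^1$ and $Y^2$ are propagated only between these two positions, by (P1). Hence $\Delta$ is weakly acyclic in the sense of [9].

Suppose that $\mathsf{Goal}$ is in every subset repair of $\mathcal A$. Each set $\Lambda_i\cup(\mathcal A\cap\{\mathsf{Err}\})$ satisfies $\Delta$, so it is contained in a repair with $\mathsf{Goal}$. As in the proof of Lemma 2, (P1) and (P2) then yield condition (a). It follows that
$$\mathsf{Goal}\in\mathcal A\qquad\text{and}\qquad\mathcal A\cup\{\mathsf{Bot}\}\models\Delta.\tag{7}$$
If $\mathsf{Bot}\in\mathcal A$, condition (7) is also sufficient, and it can be tested in polynomial time. If $\mathsf{Bot}\notin\mathcal A$, the subset repairs are the optimal censors under $\mathcal P_L$. Theorem 1 now gives the statement for subset repairs.

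Every subset repair is a symmetric-difference repair. It remains to show that, if $\mathsf{Goal}$ is in every subset repair, then it is in every symmetric-difference repair $\mathcal J$. Suppose that $\mathsf{Goal}\notin\mathcal J$. The only TGDs whose bodies can hold in $\mathcal J$ are then those with head $\mathsf{Bot}$. So $\mathcal J\cap(\mathcal A\cup\{\mathsf{Bot}\})$ also satisfies $\Delta$, and minimality gives $\mathcal J\subseteq\mathcal A\cup\{\mathsf{Bot}\}$.

If $\mathsf{Bot}\in\mathcal J\setminus\mathcal A$, then by (7) the database $\mathcal A\cup\{\mathsf{Bot}\}$ satisfies $\Delta$ and is strictly closer to $\mathcal A$. Otherwise, $\mathcal J$ is a subset repair without $\mathsf{Goal}$. Both cases are contradictory.

(2) For $L\in\mathrm{coNP}$, constants occur in $\Delta$ only in flags. In each TGD, take one fresh variable $z$, replace every flag $F(\mathsf o)$ by $F(z)$, and add $z$ as a first argument to every other atom.

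A database now splits into slices according to the first argument of its facts. Each slice is a database for $\Delta$, and the repairs are obtained by repairing the slices independently. Thus $\exists z\,\mathsf{Goal}(z)$ holds in all repairs iff, for some slice, $\mathsf{Goal}$ holds in all repairs of that slice. Together with (1), this gives the Turing equivalence. ∎

By Ladner's theorem, if $\mathrm{PTIME}\ne\mathrm{NP}$, then CQA under constant-free full TGDs has no PTIME versus coNP-complete dichotomy, even for queries with one atom.

## 7 Conclusions

We have shown that individual epistemic policies realize every nontrivial polynomial-time degree in $\Pi^p_2$ under IGA-entailment, and that full policies realize every such degree in coNP. This holds with an empty TBox and with indistinguishability. Unless $\mathrm{PTIME}=\mathrm{NP}$, effective criteria for the tractability of IGA-entailment are therefore necessarily incomplete, and CQA under full TGDs has no dichotomy. For GA-entailment over $\text{DL-Lite}_{\mathcal R}$, indistinguishability guarantees tractability, and for local policies its failure implies coNP-hardness.

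Several questions remain open. The policies of Theorem 1 are not local, and they contain non-linear EDs that are not denials. We do not know whether IGA-entailment has a dichotomy for local policies, or for policies that combine linear EDs with denials. We also do not know whether, for every non-local policy, GA-entailment is either tractable or coNP-hard for some query, nor whether the condition of Proposition 3 is decidable.
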